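\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X_\star}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\Hh}{\mathrm H}
\newcommand{\Ss}{\mathrm S}
\newcommand{\Id}{\mathrm I}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
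\newcommand{\avg}{\operatorname{avg}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Honest One-Pass Inference on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online inference on manifolds rests on local assumptions: the iterates find
the right minimizer, the Hessian there is invertible, and, for intrinsic
means, the data avoid the cut locus. We show that valid inference needs none
of them. For any uniformly Lipschitz and semiconcave loss on a closed
$d$-dimensional manifold, including the Fr\'echet loss, a one-pass procedure
with $O(d^2)$ memory covers all global minimizers at the nominal level under
\emph{every} data distribution, beyond a sample size that does not depend on
the distribution. At each nondegenerate distribution its region is
asymptotically the Wald ellipsoid of the full-sample estimator, even when
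averaged sample Hessians are inconsistent. After a small random perturbation
of an arbitrary distribution, this approximation holds outside a set of sample
sizes of uniformly bounded logarithmic measure. The cost of uniform validity
lies in conditioning. With polylogarithmic memory and curvature $1/\lambda$
in the risk, $\lambda^{\Theta(d)}$ observations are sufficient for an
informative region and are necessary in the worst case.
\end{abstract}

\section{Introduction}\label{sec:intro}
Intrinsic means of angles, rotations and subspaces minimize a risk
$F(x)=\E f(x,Z)$ on a compact manifold $\M$. When observations arrive in a
stream, one can run a stochastic gradient or Newton iteration, average it, and
accumulate a covariance estimate. \citet{CHJQ} develop this program for
randomized Newton solves. With $O(d^2)$ memory they obtain Wald regions, and
their simulations on a torus retain coverage under severe ill-conditioning.

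The theory is local. It assumes that the path stays near a selected root,
that the derivative there is invertible, and that it can be estimated
consistently. On a compact manifold each condition restricts the unknown
distribution. A nonconstant risk is never geodesically convex, so an iteration
may select the wrong minimum. The Hessian of a Fr\'echet risk may vanish
\citep{EH}. Data near the cut locus contribute a term to the population
Hessian that is absent from every sample Hessian \citep{HH,HLW}. For this last
reason alone, a nominal $95\%$ interval can have coverage arbitrarily close to
zero for von Mises data on a circle (Section~\ref{sec:means}).

We ask whether a procedure with the same memory can dispense with these
conditions and lose nothing when they hold. Let $\X(P)$ be the set of global
minimizers under $P$. We construct a one-pass region $\Cn$ such that
\begin{equation}\label{eq:honest}
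 \inf_{P}\ \PP_P\{\X(P)\subseteq\Cn\}\ge1-\gamma
 \qquad\text{for all }n\ge n_0,
\end{equation}
where the infimum is over all distributions. Following \citet{Li}, we call
such a region \emph{honest}. If the minimizer is unique, with positive
definite Hessian $\Hh$ and score covariance $\Ss$, the same region is
asymptotically the Wald ellipsoid with covariance $\Hh^{-1}\Ss\Hh^{-1}/n$ and
the usual chi-squared critical value.

The mechanism is that minimality supplies regularity. All kinks of a
semiconcave loss bend downward, and a minimum tolerates little downward
bending. Hence, at every minimizer $x_\star$ of every distribution, the score
$g$ satisfies, in local coordinates,
\begin{equation}\label{eq:intro-key}
 \E\norm{g(x,Z)-g(x_\star,Z)}\le C\dist(x,x_\star),
\end{equation}
with $C$ independent of $P$. Near a minimizer, the shape of the risk is
therefore much cheaper to learn than its slope. Almost all observations can
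be spent on one mean score. A vanishing fraction suffices to certify that
distant points are not minimizers and to test nearby candidates one at a time.

Two further results describe the scope of the construction. First, agreement
with the Wald ellipsoid is typical in a uniform sense: any distribution, once
slightly perturbed, exhibits it outside a set of sample sizes of bounded
logarithmic measure. Second, if the risk grows like
$\dist^2(x,x_\star)/\lambda$, the region has diameter $O(\lambda/\sqrt n)$
once $n\ge\lambda^{O(d)}$, whereas an honest procedure with $b$ bits of memory
can be uninformative until $nb$ reaches order $\lambda^{d/2}$. No
preconditioner removes the latter requirement.

\subsection{Related work}
\citet{TFBJ} prove a local central limit theorem for averaged Riemannian
stochastic gradients. Recent work adds online covariance estimation
\citep{GJN}, self-normalization \citep{CHL}, and randomized Newton directions
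\citep{CHJQ}. These results concern a fixed distribution with a regular
target. \citet{AM} find global means on compact manifolds by stochastic
annealing, without confidence regions.

With the whole sample in memory, much more is known. Inverting a score test
avoids the Hessian \citep{AR}, and honest regions must sometimes be large
under weak identification \citep{Dufour}. \citet{TK} obtain honest regions for
M-estimators by sample splitting. \citet{Miyazaki} studies inference for
Fr\'echet mean sets, including local recovery of the Wald region.
\citet{RW} combine finite-sample validity with asymptotic efficiency for a
bounded mean. To our knowledge, no earlier procedure on a general closed
manifold combines honesty and recovery of the Wald ellipsoid in one pass with
bounded memory.

Several ingredients have earlier sources. Inequality \eqref{eq:intro-key} is a
quantitative form of the theorem of \citet{LB} that the cut locus of a mean
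carries no mass, and its proof is a contact argument for semiconcave functions
\citep{CS}. The procedure uses branch and bound \citep{Shubert}, control
variates at an anchor \citep{JZ}, and score inversion. The perturbation result
uses the method of Jensen's lemma \citep{Jensen} and a square function
estimate of the type due to \citet{Dorronsoro}; see \citet{HL} on generic
uniqueness of means. The lower bound adapts the hide-and-seek argument of
\citet{Shamir}. We prove the versions that we need.

Section~\ref{sec:method} describes the procedure and Section~\ref{sec:theory}
states the results. Section~\ref{sec:means} treats intrinsic means. Proofs are
in Appendix~\ref{app:proofs}.

\section{Certified online Wald regions}\label{sec:method}
Let $\M$ be a smooth compact connected Riemannian manifold without boundary,
of dimension $d$ and diameter $D$, with closed balls $B(a,r)$. The
observations $Z_1,\ldots,Z_n$ are i.i.d.\ with law $P$. We can evaluate a loss
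$f(x,z)$ and a score $g(x,z)\in T_x\M$, which equals the gradient where the
loss is differentiable. Only differences of losses are used, so we may take
$f(o,\cdot)=0$ at a fixed point $o$. Write $F_\star=\min F$. For an anchor
$a\in\M$ and $y\in T_a\M$, put
\[
 f_a(y,z)=f(\Exp_ay,z),\qquad g_a(y,z)=(\mathrm d\Exp_a(y))^*g(\Exp_ay,z),
\]
and denote their expectations by $F_a(y)$ and $G_a(y)$. A star denotes the
adjoint. An orthonormal basis $e_1,\ldots,e_d$ identifies $T_a\M$ with $\R^d$.
Every point of norm at most $r$ lies within $s\sqrt d$ of the grid
$\mathcal Y(r,s)=\{y\in s\mathbb Z^d:\norm y\le r\}$.

Fix $\gamma\in(0,1)$, let $q=(\chi^2_{d,1-\gamma})^{1/2}$, and set
\begin{equation}\label{eq:tuning}
 k=n^{1/(16d+48)},\quad \ell=\lceil n^{3/4}\rceil,\quad
 N=\lfloor n(1-k^{-1/2})\rfloor,\quad t=N^{-1/2},\quad q_n=q+k^{-1/4}.
\end{equation}
Given $a$ and an estimate $\bar g$ of $G_a(0)$, a \emph{probe} at $y$ reads
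the next $\ell$ observations and returns
\begin{align*}
 \widehat F(y)&=\ip{\bar g}{y}+\avg\{f_a(y,Z)-f_a(0,Z)-\ip{g_a(0,Z)}{y}\},\\
 \widehat G(y)&=\bar g+\avg\{g_a(y,Z)-g_a(0,Z)\},
\end{align*}
where $\avg$ is the mean over these observations. A repeated probe reads new
observations.

\begin{algorithm}[t]
\caption{One-pass localization and certified Wald region}\label{alg}
\begin{algorithmic}[1]
\Require Any starting point $a\in\M$, horizon $n$, level $\gamma$. Set $r=D$.
\While{$r>k^3/\sqrt n$}
\State Let $\bar g$ be the mean of $g(a,Z)$ over the next $\lceil n/k\rceil$ observations.
\State Probe $\mathcal Y(r,r/k)$. Keep the least value $\widehat F_{\min}$ of
$\widehat F$ and its location $\widehat y$. Put $a'=\Exp_a\widehat y$.
\State Probe the same grid again.
\If{some $y$ has $\widehat F(y)\le\widehat F_{\min}+r^2/k$ and $\dist(\Exp_ay,a')>r/4$}
\State \Return $\widehat x_n=a$ and $\Cn=B(a,r)$.
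\EndIf
\State Set $a=a'$ and $r=r/2$.
\EndWhile
\State From the next $N$ observations form $\bar g=\avg g(a,Z)$ and
$\widehat\Ss=\avg\{g(a,Z)\otimes g(a,Z)\}+\Id/k$.\label{line:main}
\State Probe $\mathcal Y(r,t/k)$. Keep the least value $\widehat F_{\min}$ and its location $\widehat y$.
\State With $d+1$ probes form $\widehat\Hh e_i=\{\widehat G(\widehat y+te_i)-\widehat G(\widehat y)\}/t$.
Put $\mathrm W=\widehat\Ss^{-1/2}\widehat\Hh$.
\State Probe the grid again. Over the points that satisfy \eqref{eq:tests}, keep
$R_0=\max\norm{y-\widehat y}$ and $R_1=\max\norm{\mathrm W(y-\widehat y)}$, with $\max\varnothing=0$.
\Ensure $\widehat x_n=\Exp_a\widehat y$ and the region \eqref{eq:region}.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} repeatedly halves a ball that contains the minimizers. If
two distant points both appear nearly optimal, it stops and reports the ball.
Otherwise it estimates one mean score accurately and \emph{accepts} the points
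of a fine grid that satisfy
\begin{equation}\label{eq:tests}
 \norm{\widehat\Ss^{-1/2}\widehat G(y)}\le q_nt,\qquad
 \widehat F(y)\le\widehat F_{\min}+q_nt\norm{\widehat\Ss^{1/2}(y-\widehat y)}+t^2/k .
\end{equation}
The accepted points are not stored. With $\delta=t\sqrt d/k$, the output is
\begin{equation}\label{eq:region}
 \Cn=\bigl\{\Exp_ay:\ \norm{\mathrm W(y-\widehat y)}\le R_1+\delta\norm{\mathrm W},\ \
 \norm{y-\widehat y}\le R_0+\delta\bigr\}.
\end{equation}
This is a Wald ellipsoid with a data-dependent critical value, truncated by a
ball. The secant Hessian $\widehat\Hh$ determines its shape and plays no role
in its validity.

Each observation is read once and used for at most two losses and two scores.
The state consists of the anchor, its basis, and $O(d^2)$ numbers. For large
$n$ at most $n$ observations are needed (Lemma~\ref{lem:good}). If the stream
runs out, the procedure returns $\M$.

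\section{Uniform coverage and first order efficiency}\label{sec:theory}
\subsection{Conditions and honesty}
The only standing condition concerns the loss.

\begin{assumption}\label{ass}
The maps $f$ and $g$ are measurable, and there is $L<\infty$ such that, for all
$x\in\M$, $u\in T_x\M$ and $z$,
\[
 \norm{g(x,z)}\le L,\qquad
 f(\Exp_xu,z)\le f(x,z)+\ip{g(x,z)}{u}+\tfrac L2\norm u^2 .
\]
\end{assumption}

This covers $C^2$ losses with uniformly bounded first and second derivatives,
the squared distance (Lemma~\ref{lem:frechet}), and finite sums and minima of
such losses. The algorithm does not use $L$. Unless stated otherwise, $c$, $C$
and $n_0$ are positive constants depending only on $\M$, $L$ and $\gamma$.

\begin{theorem}\label{thm:honest}
Under Assumption~\ref{ass}, for every $n\ge n_0$ and every distribution $P$,
\[
 \PP_P\{\X(P)\subseteq\Cn\}\ge1-\gamma .
\]
\end{theorem}

The minimizer need not be unique, the risk need not have a Hessian, and the
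score covariance may be singular. Reporting $\M$ when $n<n_0$ gives validity at
every sample size.

\subsection{Size and recovery of the Wald ellipsoid}
We say that $P$ has \emph{growth constant} $\lambda\ge1$ if, for some
$x_\star$,
\begin{equation}\label{eq:growth}
 F(x)-F(x_\star)\ge\dist^2(x,x_\star)/\lambda\qquad\text{for all }x\in\M .
\end{equation}
For a unique minimizer $x_\star$, write $\xi_i=g(x_\star,Z_i)$ and
$\Ss=\E(\xi_1\otimes\xi_1)$. Given $\Hh\succ0$, the oracle Wald ellipsoid of
radius $s$ is
\[
 \mathcal W_n(s)=\bigl\{\Exp_{x_\star}\bigl(\Log_{x_\star}\widehat x_n
 +n^{-1/2}\Hh^{-1}\Ss^{1/2}h\bigr):\norm h\le s\bigr\}.
\]

\begin{definition}\label{def}
The pair $(P,n)$ is \emph{$\epsilon$-classical} if the minimizer is unique,
$\Ss\succ0$, and some self-adjoint $\Hh\succ0$ satisfies the following.
\begin{enumerate}[label=(\alph*),nosep]
\item $|n\{F_{x_\star}(u/\sqrt n)-F_\star\}-\frac12\ip u{\Hh u}|\le\epsilon$
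whenever $\norm u\le1/\epsilon$.
\item With probability at least $1-\epsilon$,
\[
 \Bigl\lVert\sqrt n\Log_{x_\star}\widehat x_n+\Hh^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_i\Bigr\rVert\le\epsilon,
 \qquad \mathcal W_n(q-\epsilon)\subseteq\Cn\subseteq\mathcal W_n(q+\epsilon).
\]
\item $|\PP(x_\star\in\Cn)-(1-\gamma)|\le\epsilon$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:size}
Let Assumption~\ref{ass} hold and $n\ge n_0$.
\begin{enumerate}[label=(\roman*)]
\item For every $P$, with probability at least $1-1/n$,
\[
 \diam\Cn\le8\diam\{F\le F_\star+2D^2/k\}+Ck^3/\sqrt n .
\]
In particular, $\diam\Cn\to0$ in probability whenever the minimizer is unique.
\item If $P$ has growth constant $\lambda\le k/128$, then
$\E\diam\Cn\le C\lambda/\sqrt n$.
\item Suppose that the minimizer is unique, $\Ss\succ0$, and
$F_{x_\star}(u)=F_\star+\frac12\ip u{\Hh u}+o(\norm u^2)$ with $\Hh\succ0$.
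For every $\epsilon>0$ and all large $n$, the pair $(P,n)$ is
$\epsilon$-classical with this $\Hh$. In particular,
\[
 \sqrt n\Log_{x_\star}\widehat x_n\xrightarrow{d}N(0,\Hh^{-1}\Ss\Hh^{-1}).
\]
\end{enumerate}
\end{theorem}

The expansion in (iii) is that of the full-sample minimizer
\citep[Theorem 5.23]{vdV}. Thus honesty and a single pass have no first order
cost. The Taylor expansion is required at one point, with no rate, and $\Hh$
need not be the mean of the sample Hessians. Projections of $\Cn$ are
conservative for one scalar functional, but a small modification nearly
removes this loss.

\begin{corollary}\label{cor:scalar}
Let Assumption~\ref{ass} hold, let $\psi:\M\to\R$ be $C^1$, and fix
$\eta\in(0,\gamma)$. A one-pass procedure with $O(d^2)$ memory returns an
interval that contains $\psi(\X(P))$ with probability at least $1-\gamma$ for
all $P$ and $n\ge n_0(\eta)$. Under the conditions of
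Theorem~\ref{thm:size}(iii), its half-length is at most
\[
 n^{-1/2}\bigl\{z_{1-(\gamma-\eta)/2}\,
 \norm{\Ss^{1/2}\Hh^{-1}\operatorname{grad}\psi(x_\star)}+o_p(1)\bigr\},
\]
where $z_\beta$ is the standard normal $\beta$-quantile.
\end{corollary}

\subsection{Perturbations of an arbitrary distribution}
Theorem~\ref{thm:size}(iii) is pointwise in $P$. We next give a uniform
statement about how often its conclusion holds. Call $z_1,\ldots,z_p$
\emph{landmarks} if $\varphi(x)=(f(x,z_i))_{i\le p}$ satisfies
$\norm{\varphi(x)-\varphi(x')}\ge c_0\dist(x,x')$ on $\M$ for some $c_0>0$.
For $w\in(0,\infty)^p$, put
\[
 P_w=\frac{P+\sum_iw_i\delta_{z_i}}{1+\sum_iw_i}.
\]

\begin{theorem}\label{thm:typical}
Let Assumption~\ref{ass} hold and fix landmarks. Let $\rho,\epsilon\in(0,1)$
and let $w$ be uniform on $[\rho,2\rho]^p$. There are finite constants
$\lambda$ and $K_0$, independent of $P$, with the following property. For
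every $P$, with probability at least $1-\epsilon$ over $w$, the law $P_w$ has
growth constant $\lambda$ and
\[
 \sum_{n:\ (P_w,n)\text{ is not $\epsilon$-classical}}\frac1n\ \le\ K_0 .
\]
\end{theorem}

Here the data are drawn from $P_w$ and the target is its own minimizer. The
algorithm knows neither $w$ nor the landmarks. The exceptional sample sizes
may depend on $P$, but their total length on a logarithmic scale is bounded.

\subsection{Conditioning and memory}
Theorem~\ref{thm:size}(ii) applies once $n\ge(128\lambda)^{16d+48}$. We have
not optimized this exponent, but its linear dependence on $d$ is necessary. A
\emph{$b$-bit procedure} keeps one of $2^b$ states between observations. Its
updates may depend arbitrarily on the time, the state, the whole current
observation, and fresh randomness. Its output is a possibly randomized
function of the last state.

\begin{theorem}\label{thm:lower}
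There are constants $L$, $\lambda_0$ and $C$, depending only on $\M$, such
that for each $\lambda\ge\lambda_0$ there are a loss satisfying
Assumption~\ref{ass} and a law $P_0$ with growth constant $\lambda$ for which
the following holds. If a $b$-bit procedure covers $\X(P)$ with probability at
least $1-\gamma$ for every $P$ at sample size $n$, then its region $\mathcal C$
satisfies
\[
 \PP_{P_0}(\diam\mathcal C\ge D/2)\ge1-2\gamma-C\bigl(nb/\lambda^{d/2}\bigr)^{1/2}.
\]
\end{theorem}

Algorithm~\ref{alg} falls within this model with $b=O(\log^2n)$. Its anchor is
determined by $O(\log n)$ grid indices, the bounds of Lemma~\ref{lem:good} are
unaffected by rounding each summand to a multiple of $n^{-3}$, and $R_0,R_1$
can be rounded upward. With unrestricted memory, Hoeffding's inequality on a
net shows that the empirical sublevel set of height $C(n^{-1}\log n)^{1/2}$ is
honest, and it is small as soon as $n/\log n\gg\lambda^2$. For $d>4$, limited
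memory therefore has a polynomial cost in the condition number.

\section{Intrinsic means}\label{sec:means}
Let $Z\in\M$ and $f(x,z)=\frac12\dist^2(x,z)$. Let $-g(x,z)$ be the initial
velocity of a measurably chosen minimizing geodesic that runs from $x$ to $z$
in unit time.

\begin{lemma}\label{lem:frechet}
On every closed connected manifold, this loss satisfies Assumption~\ref{ass}
and has landmarks.
\end{lemma}

Theorems~\ref{thm:honest}, \ref{thm:size} and \ref{thm:typical} thus apply to
Fr\'echet means on spheres, tori, rotation groups and Grassmannians. No
condition on the support or on the structure of the cut locus is involved.

For comparison, take the unit circle, a continuous density $\pi_0$, and a
unique mean. Every sample Hessian equals one almost surely, whereas
$\Hh=1-2\pi\,\pi_0(x_\star+\pi)$ \citep{HH}. If $\Hh>0$, the Wald interval
formed from the sample mean and the averaged sample Hessian has limiting
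coverage $\PP(\chi^2_1\le\Hh^2q^2)$. For von Mises laws this tends to zero
with the concentration. Such laws lie outside the assumptions of \citet{CHJQ}.
The region $\Cn$ is valid uniformly over this family, including its uniform
limit, and has the correct Wald length asymptotically at each positive
concentration.

\section{Concluding remarks}
A stream can certify its own localization and calibrate its own Wald region
using a vanishing fraction of the observations. This gives global,
distribution-free coverage with the memory of a Newton method and the first
order accuracy of the full-sample estimator.

The result establishes what is attainable. The tuning \eqref{eq:tuning} was
chosen for short proofs and gives very large sample size thresholds, and we
make no claim about numerical performance. The horizon is known and the
observations are independent. Removing these restrictions, and finding the
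exact exponent of $\lambda$, remain open.

\appendix
\section{Proofs}\label{app:proofs}
Throughout, $n\ge n_0$, and $n_0$ is increased finitely many times.

\subsection{Regularity at a minimizer}
Subdividing a geodesic in Assumption~\ref{ass} shows that $f(\cdot,z)$ is
$L$-Lipschitz. There is $\Lambda=\Lambda(\M,L)$ such that, for every $a$ and
on $\norm y,\norm{y'}\le5D$, the map $f_a(\cdot,z)$ is $\Lambda$-Lipschitz,
$\norm{g_a}\le\Lambda$, and
\begin{equation}\label{eq:semi}
 f_a(y',z)\le f_a(y,z)+\ip{g_a(y,z)}{y'-y}+\Lambda\norm{y'-y}^2 .
\end{equation}
Indeed, put $x=\Exp_ay$. If $y'-y$ is small, then $\Exp_ay'=\Exp_xu$ with
$u=\mathrm d\Exp_a(y)(y'-y)+O(\norm{y'-y}^2)$, uniformly by compactness. For
other $y'$ the Lipschitz bound suffices. Injectivity of $\Exp_a$ is not needed.

\begin{lemma}\label{lem:key}
Let $P$ be arbitrary, $\Exp_ay_\star\in\X(P)$, $\norm{y_\star}\le r\le D$ and
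$\norm y\le2r$. Then $G_a(y_\star)=0$,
\begin{equation}\label{eq:key}
 F_a(y)-F_\star\le\Lambda\norm{y-y_\star}^2,\qquad
 \E\norm{g_a(y,Z)-g_a(y_\star,Z)}\le6d\Lambda\norm{y-y_\star}.
\end{equation}
Moreover, $U=g_a(y,Z)-g_a(0,Z)$ and $R=f_a(y,Z)-f_a(0,Z)-\ip{g_a(0,Z)}y$ satisfy
\begin{equation}\label{eq:variance}
 \norm U\le C,\quad \E\norm U^2\le Cr,\qquad |R|\le Cr,\quad \E R^2\le Cr^3 .
\end{equation}
\end{lemma}
\begin{proof}
Taking expectations in \eqref{eq:semi} gives
$0\le F_a(y')-F_\star\le\ip{G_a(y_\star)}{y'-y_\star}+\Lambda\norm{y'-y_\star}^2$.
This forces $G_a(y_\star)=0$ and proves the first bound. Put
$\xi=g_a(y_\star,Z)$ and
\[
 \Delta(y')=f_a(y_\star,Z)+\ip\xi{y'-y_\star}+\Lambda\norm{y'-y_\star}^2-f_a(y',Z).
\]
Then $\Delta\ge0$ by \eqref{eq:semi}, and minimality gives
$\E\Delta(y')\le\Lambda\norm{y'-y_\star}^2$. Let $h=\norm{y-y_\star}>0$. For a
unit vector $e$, the definition of $\Delta$ and \eqref{eq:semi} at $y$ give
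\[
 h\ip\xi e-\Lambda h^2-\Delta(y+he)\le f_a(y+he,Z)-f_a(y,Z)\le h\ip{g_a(y,Z)}e+\Lambda h^2 .
\]
Taking $e=\pm e_i$ yields
\[
 |\ip{\xi-g_a(y,Z)}{e_i}|\le2\Lambda h+\{\Delta(y+he_i)+\Delta(y-he_i)\}/h .
\]
By the parallelogram law the right side has mean at most $6\Lambda h$. Summing
over $i$ proves \eqref{eq:key}.

Applying \eqref{eq:key} at $y$ and at $0$ gives $\E\norm U\le Cr$. Since
$\norm U\le2\Lambda$, also $\E\norm U^2\le Cr$. Finally, \eqref{eq:semi} in
both directions gives $\ip Uy-\Lambda\norm y^2\le R\le\Lambda\norm y^2$, which
implies the bounds on $R$.
\end{proof}

\subsection{Probes and localization}
Write $\zeta=\bar g-G_a(0)$ for the error of the current mean score. A
\emph{neighbor} of a point is a grid point within $\sqrt d$ mesh widths of it.

\begin{lemma}\label{lem:good}
Algorithm~\ref{alg} reads at most $n$ observations. For every $P$ there is an
event $\mathcal G$ of probability at least $1-1/n$ on which the following hold
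as long as the algorithm runs.
\begin{enumerate}[label=(\roman*)]
\item $\X\subseteq B(a,r)$, and $\X\subseteq B(a,3r/4)$ after the first halving.
\item Every probe satisfies
\[
 |\widehat F(y)-F_a(y)+F_a(0)-\ip\zeta y|\le Cr^2/k^8,\qquad
 \norm{\widehat G(y)-G_a(y)-\zeta}\le Cr/k^8 .
\]
\item In the loop, $\norm\zeta\le Cr/k^2$. After it,
$\norm{\widehat\Ss-\Id/k-\E\{g_a(0,Z)\otimes g_a(0,Z)\}}\le1/(2k)$.
\item If the algorithm stops in the loop at radius $r$, then
$\diam\{F\le F_\star+2r^2/k\}>r/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $n^{1/4}=k^{4d+12}$. The loop has at most $C\log n$ rounds, each using
at most $\lceil n/k\rceil+2(2k+1)^d\ell\le Cn/k$ observations. The final grid
has at most $(2k^4+1)^d$ points, so the later probes use at most $Cn/k$
observations. The total is less than $n/\sqrt k\le n-N$.

At all times $r>k^3/(2\sqrt n)$, and all probes have $\norm y\le2r$. Since
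$\ell\ge k^{16}\sqrt n$, we have $\omega:=\log n/(r\ell)\le k^{-16}$. Each
block of observations is independent of the past, which determines $a$, $r$
and $y$. Condition on a past for which (i) holds. By \eqref{eq:variance} and
Bernstein's inequality, the two errors in (ii) are at most
$Cr^2(\sqrt\omega+\omega)$ and $Cr(\sqrt\omega+\omega)$, except with
probability $n^{-2}$. Hoeffding's inequality gives (iii) with the same
exceptional probability, because $(k\log n/n)^{1/2}\le k/\sqrt n\le r/k^2$ in
the loop. There are at most $n$ blocks. Let $\mathcal G$ be the event that no
block begun while (i) holds violates its bound.

It remains to propagate (i), which holds initially, and to prove (iv). In a
round of the loop on $\mathcal G$, every $\widehat F(y)$ is within $Cr^2/k^2$
of $F_a(y)-F_a(0)$. Each minimizer is $\Exp_ay_\star$ for some
$\norm{y_\star}\le r$. By \eqref{eq:key}, a neighbor $y$ of $y_\star$ has
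$F_a(y)\le F_\star+Cr^2/k^2$. Hence
\[
 |\widehat F_{\min}-F_\star+F_a(0)|\le Cr^2/k^2,
\]
and in the second scan $\widehat F(y)\le\widehat F_{\min}+r^2/k$. If the
algorithm does not stop, then $\dist(\Exp_ay,a')\le r/4$. The minimizer is then
within $r/4+Cr/k\le3r/8$ of $a'$, which is (i) for the next round. If it
stops, both $a'$ and the point that caused the stop have risk at most
$F_\star+r^2/k+Cr^2/k^2\le F_\star+2r^2/k$. This proves (iv).
\end{proof}

After the loop $r\le k^3t$. On $\mathcal G$, all later probes therefore satisfy
\begin{equation}\label{eq:final}
 \widehat F(y)=F_a(y)-F_a(0)+\ip\zeta y+O(t^2/k^2),\qquad
 \widehat G(y)=G_a(y)+\zeta+O(t/k),
\end{equation}
with one vector $\zeta$, produced in line~\ref{line:main}.

\subsection{Proof of Theorem~\ref{thm:honest}}
If the algorithm stops in the loop on $\mathcal G$, coverage follows from
Lemma~\ref{lem:good}(i). Otherwise condition on the past before
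line~\ref{line:main}. Put $\kappa=k^{-1/4}$,
$\Sigma=\operatorname{Cov}\{g_a(0,Z)\}+\Id/(2k)$, and
\[
 \mathcal A=\{\norm{\Sigma^{-1/2}\zeta}\le t(q+\kappa/2)\}.
\]
The vector $\Sigma^{-1/2}\zeta/t$ is a normalized sum of $N$ i.i.d.\ centered
vectors with covariance at most $\Id$ and norm at most $C\sqrt k$. Their third
absolute moments are thus at most $C\sqrt k$. Take a smooth function with
values in $[0,1]$ that equals one on the ball of radius $q+\kappa/4$, vanishes
outside radius $q+\kappa/2$, and has third derivatives bounded by
$C\kappa^{-3}$. Lindeberg's replacement of the summands by Gaussians changes
its expectation by at most $C\kappa^{-3}(k/N)^{1/2}=o(\kappa)$. A centered
Gaussian vector with covariance at most $\Id$ has squared norm stochastically
at most $\chi^2_d$. Therefore, conditionally on the past,
\begin{equation}\label{eq:A}
 \PP(\mathcal A)\ge\PP\{\chi^2_d\le(q+\kappa/4)^2\}-o(\kappa)\ge1-\gamma+c\kappa .
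\end{equation}

Work on $\mathcal G\cap\mathcal A$. Lemma~\ref{lem:good}(iii) gives
$\widehat\Ss\succeq\Sigma\succeq\Id/(2k)$, so
$\norm{\widehat\Ss^{-1/2}\zeta}\le t(q+\kappa/2)$. Let $\Exp_ay_\star$ be any
minimizer, with $\norm{y_\star}\le r$, and let $y$ be a neighbor of $y_\star$.
By \eqref{eq:key}, $\norm{G_a(y)}\le Ct/k$ and
$F_a(y)\le F_a(\widehat y)+Ct^2/k^2$. Now \eqref{eq:final} gives
\begin{align*}
 \norm{\widehat\Ss^{-1/2}\widehat G(y)}&\le t(q+\kappa/2+Ck^{-1/2})\le q_nt,\\
 \widehat F(y)-\widehat F_{\min}&\le\ip\zeta{y-\widehat y}+Ct^2/k^2
 \le q_nt\norm{\widehat\Ss^{1/2}(y-\widehat y)}+t^2/k .
\end{align*}
So $y$ is accepted. Since $\norm{y-y_\star}\le\delta$, the minimizer lies in
\eqref{eq:region}. The same event works for every minimizer. The probability
of missing one is at most $1/n+\gamma-c\kappa\le\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:size}}
\paragraph{Part (i).}
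On $\mathcal G$, a region returned in the loop has diameter at most $2r$, and
Lemma~\ref{lem:good}(iv) applies with $r\le D$. A region returned after the
loop has diameter at most $Cr\le Ck^3/\sqrt n$.

\paragraph{Part (ii).}
By \eqref{eq:growth}, the set in Lemma~\ref{lem:good}(iv) has diameter at most
$2r(2\lambda/k)^{1/2}\le r/4$. So the loop is completed on $\mathcal G$. Let
$y_\star=\Log_ax_\star$, $\sigma=t+\norm\zeta$, and
$\Phi(y)=F_a(y)-F_\star+\ip\zeta{y-y_\star}$. Since $r$ is now small,
\[
 \Phi(y)\ge\norm{y-y_\star}^2/(4\lambda)-\sigma\norm{y-y_\star}
 \qquad(\norm y\le r).
\]
By \eqref{eq:final}, $\widehat F$ equals $\Phi$ up to a common constant and an
error $O(t^2)$. Comparison with a neighbor of $y_\star$ gives
$\Phi(\widehat y)\le C\sigma^2$, whence
$\norm{\widehat y-y_\star}\le C\lambda\sigma$. As $\norm{\widehat\Ss}\le C$,
every accepted $y$ satisfies
$\Phi(y)\le C\sigma^2+Ct\norm{y-\widehat y}
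\le C\lambda\sigma^2+C\sigma\norm{y-y_\star}$. Consequently
\begin{equation}\label{eq:radius}
 \norm{y-y_\star}\le C\lambda(t+\norm\zeta)
 \quad\text{for }y=\widehat y\text{ and for all accepted }y .
\end{equation}
Thus $\diam\Cn\le C\lambda\sigma$ on $\mathcal G$. The conditional mean of
$\norm\zeta$ is at most $Lt$, and $\mathcal G^c$ contributes at most $D/n$.

\paragraph{Part (iii).}
Uniqueness, compactness and $\Hh\succ0$ imply \eqref{eq:growth} for some
$\lambda$. The claim is then a special case of the next proposition, which we
also need for Theorem~\ref{thm:typical}.

\begin{proposition}\label{prop:array}
Consider a sequence of pairs $(P,n)$ with $n\to\infty$ and a common growth
constant $\lambda$. Identify each $T_{x_\star}\M$ isometrically with $\R^d$.
Suppose that the score covariances converge to $\Ss\succ0$ and that
\[
 n\{F_{x_\star}(u/\sqrt n)-F_\star\}\longrightarrow\tfrac12\ip u{\Hh u}
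\]
locally uniformly, for a symmetric $\Hh$. Then $\Hh\succ0$, and for every
$\epsilon>0$ the pairs are eventually $\epsilon$-classical with this $\Hh$.
\end{proposition}
\begin{proof}
Growth gives $\Hh\succeq2\Id/\lambda$, and (a) of Definition~\ref{def} is
assumed. Eventually $\lambda\le k/128$, so the loop is completed on
$\mathcal G$. Identify $T_a\M$ with $T_{x_\star}\M$ by parallel transport.
As $r\to0$, the derivative of $\Log_{x_\star}\circ\Exp_a$ is $\Id+o(1)$ on
$\norm y\le2r$, uniformly over the possible anchors. Since $t\sqrt n\to1$,
\[
 \Phi_n(u):=t^{-2}\{F_a(y_\star+tu)-F_\star\}\longrightarrow\tfrac12\ip u{\Hh u}
\]
locally uniformly. For a unit vector $e$ and $h>0$, \eqref{eq:semi} gives
$\Phi_n(u+he)\le\Phi_n(u)+h\ip{t^{-1}G_a(y_\star+tu)}e+\Lambda h^2$. Hence
$\ip{\Hh u-t^{-1}G_a(y_\star+tu)}e\le\Lambda h+o(1)/h$. Letting $h\downarrow0$
after taking the limit shows that
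\begin{equation}\label{eq:gradlimit}
 t^{-1}G_a(y_\star+tu)\longrightarrow\Hh u\quad\text{locally uniformly}.
\end{equation}

By Lemma~\ref{lem:key}, $\E\norm{g_a(0,Z)-g(x_\star,Z)}^2\to0$ uniformly over
the possible anchors. The observations in line~\ref{line:main} have
deterministic indices and $N/n\to1$. Therefore
\[
 \widehat\Ss\xrightarrow{p}\Ss,\qquad
 \zeta/t=n^{-1/2}\sum_{i=1}^n\xi_i+o_p(1)\xrightarrow{d}N(0,\Ss).
\]
Write $y=y_\star+tu$ and $\widehat y=y_\star+t\widehat u$. In the variable $u$
the grid has mesh $1/k\to0$, and it fills a ball of radius $r/(4t)\to\infty$
by Lemma~\ref{lem:good}(i). By \eqref{eq:radius}, $\widehat u$ and the
accepted points are uniformly $O_p(1)$. By \eqref{eq:final}, $\widehat u$
minimizes $\frac12\ip u{\Hh u}+\ip{\zeta/t}u$ up to $o_p(1)$. Thus
\[
 \widehat u=-\Hh^{-1}\zeta/t+o_p(1),
\]
which is the expansion in (b). Equations \eqref{eq:final} and
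\eqref{eq:gradlimit} also give $\widehat\Hh\xrightarrow{p}\Hh$.

Put $v=u-\widehat u$. Uniformly on bounded sets, the tests \eqref{eq:tests} read
\[
 \norm{\Ss^{-1/2}\Hh v}\le q+o_p(1),\qquad
 \tfrac12\ip v{\Hh v}\le q\norm{\Ss^{1/2}v}+o_p(1).
\]
If $\norm{\Ss^{-1/2}\Hh v}\le q$, then $\ip v{\Hh v}\le q\norm{\Ss^{1/2}v}$.
So, for each small $h>0$ and with probability tending to one, all grid points
with $h\le\norm{\Ss^{-1/2}\Hh v}\le q-h$ are accepted, and none with
$\norm{\Ss^{-1/2}\Hh v}>q+h$ is. It follows that $R_1/t\to q$ and
$R_0/t\to q\norm{\Hh^{-1}\Ss^{1/2}}$ in probability. The second limit is the
longest semi-axis of the limiting ellipsoid, so the truncation in
\eqref{eq:region} is asymptotically immaterial. As $\delta/t\to0$, the
inclusions in (b) follow. Finally, (c) follows from these inclusions and
$\norm{\Ss^{-1/2}\Hh\widehat u}^2\xrightarrow{d}\chi^2_d$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:scalar}}
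Run Algorithm~\ref{alg} with $\eta$ in place of $\gamma$. If it stops in the
loop, report $\psi(B(a,r))$. Otherwise, just before line~\ref{line:main}, use
$d$ probes to form $\Hh_0e_i=\{\widehat G(re_i)-\bar g\}/r$. Put
$h=(\Hh_0^*)^{-1}\operatorname{grad}\psi(a)$, or $h=0$ if $\Hh_0$ is singular.
With $z=z_{1-(\gamma-\eta)/2}$, add to \eqref{eq:tests} the test
\[
 |\ip h{\widehat G(y)}|\le(z+k^{-1/4})\,t\norm{\widehat\Ss^{1/2}h}.
\]
Keep the least and greatest values of $\psi\circ\Exp_a$ over the
$\delta$-balls around accepted points, and report the interval between them.

The vector $h$ is fixed before $\zeta$ is observed. The argument for
\eqref{eq:A} in dimension one shows that
$|\ip h\zeta|\le(z+\kappa/2)t\norm{\Sigma^{1/2}h}$ except with probability
$\gamma-\eta$. On this event and $\mathcal G\cap\mathcal A$, the neighbors of
all minimizers pass the three tests, as in the proof of
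Theorem~\ref{thm:honest}. A union bound gives coverage.

In the regular case, the proof of \eqref{eq:gradlimit} with $r$ in place of
$t$ gives $\Hh_0\xrightarrow{p}\Hh$. In the notation of
Proposition~\ref{prop:array}, the added test then reads
$|\ip{\operatorname{grad}\psi(x_\star)}v|\le
z\norm{\Ss^{1/2}\Hh^{-1}\operatorname{grad}\psi(x_\star)}+o_p(1)$.
A first order expansion of $\psi$ gives the length bound. \qed

\subsection{Proof of Theorem~\ref{thm:typical}}
Constants may now also depend on the loss, the landmarks, $\rho$ and
$\epsilon$, but never on $P$. Let $Q=[\rho,2\rho]^p$, and let $F$ and $G_a$
refer to $P$. The risk under $P_w$ is $F+\ip w\varphi$ divided by
$1+\sum_iw_i\le1+2p$.

\paragraph{Step 1: growth.}
Put $\mu=4pLD/(\rho\epsilon)$. For $w'\in\R^p$ choose a minimizer $x(w')$ of
$F+\ip{w'}\varphi-\norm\varphi^2/(2\mu)$, and set
$w=T(w')=w'-\varphi(x(w'))/\mu$. Expanding the square shows that, with
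$x_w=x(w')$,
\begin{equation}\label{eq:contact}
 F(x)+\ip w{\varphi(x)}\ge F(x_w)+\ip w{\varphi(x_w)}
 +\norm{\varphi(x)-\varphi(x_w)}^2/(2\mu)\qquad(x\in\M).
\end{equation}
Let $\Omega$ be the set of $w\in Q$ for which some $x_w$ satisfies
\eqref{eq:contact}. It is closed, and $x_w$ is unique and continuous on it.
Comparing the optimality inequalities at two points gives
$\ip{w'-w''}{\varphi(x(w'))-\varphi(x(w''))}\le0$. Hence
$\norm{T(w')-T(w'')}\ge\norm{w'-w''}$. So $T$ has a $1$-Lipschitz inverse on
its range and does not decrease outer Lebesgue measure. Since
$|\varphi_i|\le LD$, it maps the cube concentric with $Q$ of side
$\rho-2LD/\mu$ into $\Omega$. Thus $\PP(w\in\Omega)\ge1-\epsilon/2$. On
$\Omega$, the law $P_w$ has growth constant
$\lambda=\max\{1,2\mu(1+2p)/c_0^2\}$.

\paragraph{Step 2: the minimizer has a bounded density.}
Cover $\M$ by finitely many balls $B(a,\iota)$, where $4\iota$ is less than
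the injectivity radius, and fix one of them. Let $\Gamma$ be the compact set
of $y$ with $\norm y\le\iota$ and $\Exp_ay\in\X(P_w)$ for some $w\in Q$. We
may assume that it is nonempty. Put
$V(y)=(G_a(y),g_a(y,z_1),\ldots,g_a(y,z_p))$. Since
$(1+2p)P_w\ge P+\rho\sum_i\delta_{z_i}$, applying \eqref{eq:key} to $P_w$ gives
\begin{equation}\label{eq:Vlip}
 \norm{V(y')-V(y)}\le C\norm{y'-y}\qquad(y\in\Gamma,\ \norm{y'}\le2\iota).
\end{equation}
Together with \eqref{eq:semi} at $y$ and at $y'$, this shows that
$f_a(\cdot,z_i)$ is differentiable at each $y\in\Gamma$ with gradient
$g_a(y,z_i)$. The landmark inequality then yields
\begin{equation}\label{eq:span}
 \sum_ig_a(y,z_i)\otimes g_a(y,z_i)\succeq c\Id\qquad(y\in\Gamma).
\end{equation}
In particular, the score covariance under $P_w$ is at least $c\Id$ for
$w\in\Omega$.

Let $\nu$ be the law of $y_w=\Log_ax_w$, restricted to the event
$\{w\in\Omega,\ x_w\in B(a,\iota)\}$. It is carried by $\Gamma$. If
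$y\in\Gamma$ and $\norm{y_w-y}\le h$, then \eqref{eq:key} gives
$\norm{G_a(y)+\sum_iw_ig_a(y,z_i)}\le Ch$. By \eqref{eq:span}, this condition
on $w$ has probability at most $Ch^d$. Every ball of radius $h$ therefore has
$\nu$-measure at most $Ch^d$, and $\nu$ has Lebesgue density at most $C$.

\paragraph{Step 3: the mean score is nearly linear at most scales.}
Extend $V|_\Gamma$ to a bounded $C$-Lipschitz map $\widetilde V$ on $\R^d$. By
\eqref{eq:Vlip},
\begin{equation}\label{eq:extension}
 \norm{V(y)-\widetilde V(y)}\le C\dist(y,\Gamma)\qquad(\norm y\le2\iota).
\end{equation}
Let $\Psi$ be $(\widetilde V,\dist(\cdot,\Gamma))$ multiplied by a fixed smooth
compactly supported function that equals one on $\norm y\le2\iota$. Then
$\Psi$ is $C$-Lipschitz and $\int\norm{\nabla\Psi}^2\le C$. Define
\[
 \Theta_{n,u}(y)=\sqrt n\Bigl[\Psi(y+u/\sqrt n)-\Psi(y)
 -\sum_iu_i\{\Psi(y+e_i/\sqrt n)-\Psi(y)\}\Bigr].
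\]
The Fourier transform of $\Theta_{n,u}$ is
$\sqrt n\,m_u(\omega/\sqrt n)\widehat\Psi(\omega)$, where
$m_u(\omega)=e^{\mathrm i\ip u\omega}-1-\sum_iu_i(e^{\mathrm i\omega_i}-1)$.
The linear terms cancel, so $|m_u(\omega)|\le C_K\min(\norm\omega^2,1)$ for
$\norm u\le K$. Since $\sum_nn^{-1}\min(A/n,n/A)\le3$ for all $A>0$,
Plancherel's identity gives
\[
 \sum_{n\ge1}\frac1n\int\norm{\Theta_{n,u}}^2\,\mathrm dy
 \le C_K\int\norm\omega^2\norm{\widehat\Psi(\omega)}^2
 \sum_{n\ge1}\frac1n\min\Bigl(\frac{\norm\omega^2}n,\frac n{\norm\omega^2}\Bigr)\mathrm d\omega\le C_K .
\]
Put $\beta_n(y)=\sup_{\norm u\le K}\norm{\Theta_{n,u}(y)}$. The map
$u\mapsto\Theta_{n,u}(y)$ is $C$-Lipschitz. Hence $\beta_n(y)>1/K$ forces
$\norm{\Theta_{n,u}(y)}>1/(2K)$ at some point $u$ of a fixed finite net.
Chebyshev's inequality and Step 2 give
\begin{equation}\label{eq:square}
 \sum_{n\ge1}\frac1n\,\nu\{\beta_n>1/K\}\le C_K .
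\end{equation}

Suppose that $\beta_n(y_w)\le1/K$ and $n\ge(K/\iota)^2$. On $\norm u\le K$, the
nonnegative function $\sqrt n\dist(y_w+u/\sqrt n,\Gamma)$ is within $1/K$ of a
linear function. Comparing $u$ with $-u$ shows that it is at most $2/K$. The
mean score $G_a^w$ under $P_w$ is a linear combination of the components of
$V$ with bounded coefficients, and it vanishes at $y_w$. By
\eqref{eq:extension}, there is a linear map $\mathrm A$ such that
\begin{equation}\label{eq:flat}
 \sup_{\norm u\le K}\norm{\sqrt n\,G_a^w(y_w+u/\sqrt n)-\mathrm Au}\le C/K .
\end{equation}

\paragraph{Step 4: conclusion.}
We claim that for some $K$ independent of $P$, every pair $(P_w,n)$ with
$w\in\Omega$, $n\ge(K/\iota)^2$ and \eqref{eq:flat} is $\epsilon$-classical.
Otherwise take a sequence of counterexamples with $K\to\infty$. By
\eqref{eq:key} the maps $\mathrm A$ are bounded. Along a subsequence the chart
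is fixed, and $y_w$, $\mathrm A$ and the score covariances converge. The last
limit is positive definite by Step 2. The rescaled risks in this chart are
locally Lipschitz and vanish at zero. By \eqref{eq:semi}, their gradients
equal the rescaled mean scores in \eqref{eq:flat} wherever they exist, hence
almost everywhere. So the rescaled risks converge locally uniformly to a
quadratic form. The same holds after the smooth change to normal coordinates
at $x_w$. Proposition~\ref{prop:array} now gives a contradiction.

Fix such a $K$. Sum \eqref{eq:square} over the charts and apply Markov's
inequality. Outside a subset of $\Omega$ of probability at most $\epsilon/2$,
the sum of $1/n$ over the $n$ with $\beta_n(y_w)>1/K$ is at most
$C_K/\epsilon$. Adding the terms with $n<(K/\iota)^2$ completes the
proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Choose $x_0,x_0'$ at distance $D$ and put $s=2D/\sqrt\lambda$. For $\lambda$
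large, $B(x_0',D/2)$ contains $J\ge c\lambda^{d/2}$ disjoint balls $B(x_j,s)$,
$1\le j\le J$. Let $\chi:\R\to[0,1]$ be smooth, supported in $(-1,1)$, and
equal to one near zero. The functions $\phi_j=s^2\chi(\dist(\cdot,x_j)/s)$ have
disjoint supports and first and second derivatives bounded by $C$. For
$z\in\{-1,1\}^J$ put
\[
 f(x,z)=\dist^2(x,x_0)/\lambda-\sum_{j=1}^Jz_j\phi_j(x).
\]
By Lemma~\ref{lem:frechet}, Assumption~\ref{ass} holds with $L$ independent of
$\lambda$. Let $P_0$ be uniform and $\mathrm dP_j=(1+z_j/2)\,\mathrm dP_0$.
Under $P_0$ the risk is $\dist^2(\cdot,x_0)/\lambda$. Under $P_j$ it is
lowered by $\phi_j/2$, so it is negative at $x_j$ and nonnegative outside
$B(x_j,s)$. Hence $\X(P_j)\subseteq B(x_0',D/2)$.

Let $W_0,\ldots,W_n$ be the states, with joint law $\mathbb Q_j$ under $P_j$,
and put $\theta_{ij}=\E_{P_0}(Z_{ij}\mid W_{i-1},W_i)$. The likelihood ratio
of the $i$th transition is $1+\theta_{ij}/2$. Since $\E_{P_0}\theta_{ij}=0$
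and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
\[
 \mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_j)\le\frac14\sum_{i=1}^n\E_{P_0}\theta_{ij}^2
 \le\frac12\sum_{i=1}^nI(Z_{ij};W_i\mid W_{i-1}).
\]
The second step is Pinsker's inequality, and the mutual information is taken
under $P_0$. The coordinates of $Z_i$ are independent given $W_{i-1}$, so
$\sum_jI(Z_{ij};W_i\mid W_{i-1})\le I(Z_i;W_i\mid W_{i-1})\le b\log2$. By
Pinsker's inequality again, some $\mathbb Q_j$ is within $(nb/J)^{1/2}$ of
$\mathbb Q_0$ in total variation. Coverage under $P_j$ then shows that, under
$P_0$, the region meets $B(x_0',D/2)$ with probability at least
$1-\gamma-(nb/J)^{1/2}$. It contains $x_0$ with probability at least
$1-\gamma$. When both occur, its diameter is at least $D/2$. \qed

\subsection{Proof of Lemma~\ref{lem:frechet}}
Clearly $\norm g\le D$. Let $\sigma:[0,1]\to\M$ be the chosen geodesic from
$x$ to $z$, and let $U$ be the parallel field along it with $U(0)=u$. The curve
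$\tau\mapsto\Exp_{\sigma(\tau)}\{(1-\tau)U(\tau)\}$ joins $\Exp_xu$ to $z$, so
its energy is at least $f(\Exp_xu,z)$. This energy is a smooth function of
$(x,\sigma'(0),u)$. At $u=0$ it equals $f(x,z)$ and has gradient $g(x,z)$ in
$u$, by the first variation formula. Taylor's theorem on the compact set
$\norm{\sigma'(0)}\le D$, $\norm u\le1$ gives Assumption~\ref{ass} for
$\norm u\le1$. Boundedness of $f$ and $g$ gives it for $\norm u>1$.

For landmarks, let $\iota$ be less than the injectivity radius. Given $x$, the
functions $f(\cdot,\Exp_x(\iota e_i))$, $i\le d$, are smooth near $x$ and have
gradients $-\iota e_i$ at $x$. They form a bi-Lipschitz chart on a
neighborhood of $x$. Take a finite subcover with Lebesgue number $h$. The
corresponding points give the landmark inequality when $\dist(x,x')<h$. Add a
finite $h/4$-net. If $\dist(x,x')\ge h$ and $z$ is a net point within $h/4$ of
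$x$, then $f(x',z)-f(x,z)\ge h^2/4\ge h^2\dist(x,x')/(4D)$. \qed

\end{document}
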